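# Watching Instead of Blocking: Learning Chain-Reaction Effects from Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain-reaction system can be probed by blocking one object and recording which others still activate. We ask how many unperturbed runs it takes to predict such an experiment when each object is triggered by an unknown monotone function of the others. Backup triggers, joint triggers and feedback loops are all allowed. If objects sometimes fail on their own, every blocking effect is identifiable, even when the graph is not. For $N$ objects that fail independently at rates bounded away from zero, estimating these effects to a small constant accuracy takes $\exp(\tilde\Theta(\sqrt N))$ runs. Learning the observational distribution itself takes $\exp(\Omega(N))$. Dependent failures raise the cost of estimating effects to $\exp(\Theta(N))$, and mechanisms with short descriptions lower it to a polynomial.

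**Keywords:** causal inference, blocking interventions, chain-reaction systems, monotone functions, sample complexity

## 1 Introduction

In a chain reaction, objects set each other off: a ball topples a domino, which presses a button. Panayiotou and Şimşek (2026) model such a system as a directed tree in which every object has one trigger and may fail to respond to it. They recover the tree from *blocking interventions*, through the probabilities $p_{ij}$ that object $j$ activates while object $i$ is held still. They also remark that spontaneous failures can, in the limit, stand in for blocking. On a tree, conditioning on an inactive object exposes the same suppressed descendants.

Is this special to trees, and **how many runs must one watch to learn what a blocking experiment would show?** The difficulty is that an inactive object may have broken, or may never have been triggered. The first case is a free experiment, the second is confounded, and the record does not say which occurred.

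For example, let object 1 trigger objects 2 and 3, let either of these trigger object 4, and let each object work independently with probability $1/2$. Blocking object 2 leaves object 4 active with probability $1/8$, whereas conditioning on object 2 being inactive gives $1/12$. One could adjust for the parents of the blocked object, but in general these are not identifiable and may number $N-1$.

We keep the binary activations and spontaneous failures of the original model, and replace the single trigger by an arbitrary monotone function. For failure rates bounded away from zero and small constant accuracy, the number of observed runs needed is as follows.

| Task | Mechanisms | Failures | Runs |
|---|---|---|---|
| Estimate all $p_{ij}$ | arbitrary monotone | independent | $\exp(\tilde\Theta(\sqrt N))$ |
| Estimate all $p_{ij}$ | arbitrary monotone | possibly dependent | $\exp(\Theta(N))$ |
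| Estimate all $p_{ij}$ | described by $s$ bits | possibly dependent | $O(s+\log N)$ |
| Estimate the law of a run | arbitrary monotone | independent | $\exp(\Omega(N))$ |

The first row is our main result. The last row shows that it cannot be obtained by first learning the observational distribution in total variation.

**Contributions.**

1. **Identifiability without the graph.** Every blocking effect, and the corresponding counterfactual for each run, is determined by the observational distribution. The effect is Lipschitz in that distribution, with a constant independent of $N$ (Theorem 3).
2. **A universal cover.** One family of monotone events, indexed by $\exp(\tilde O(\sqrt N))$ bits, approximates every monotone event under every chain reaction with independent failures (Theorem 5).
3. **Nearly matching finite-sample bounds.** A single estimator attains the upper bounds in the table (Theorem 6). For independent failures and accuracy $\varepsilon\ge N^{-1/2}$, the optimal exponent is $\sqrt N/\varepsilon$ up to a factor $O(\log^2N)$ (Corollary 8).

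## 2 Related Work

**Cascade models.** With single triggers or AND gates, our model is that of oncogenetic trees (Desper et al., 1999) and conjunctive Bayesian networks (Beerenwinkel et al., 2007), whose order can be learned from observation. Choi (2026) studies threshold gates with the same kind of failures. The passive bounds there assume known parents and depend on the rarest informative parent count, and with unknown parents the thresholds can be unidentifiable. That a monotone cascade is described by its fixed points is classical; see antimatroids (Korte et al., 1991) and Adam et al. (2017). Our identification argument builds on this fact. In contrast to these works, we bound the cost of estimating interventions for unrestricted monotone gates on unknown, possibly cyclic graphs.

**Causal effects from observation.** Monotonicity is a standard route to identifying counterfactuals (Tian and Pearl, 2000). When the causal order is unknown or confounders are hidden, uniformly consistent inference is generally impossible, even under faithfulness (Robins et al., 2003). Emadi (2026) gives binary models in which observation does not reveal the effect of setting a variable to zero. Chain reactions with spontaneous failures escape both obstacles.

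**Learning monotone functions.** Bshouty and Tamon (1996) used Fourier analysis to learn monotone functions from $\exp(\tilde O(\sqrt N/\varepsilon))$ labelled examples under product distributions. Approaches to correlated inputs use a Markov chain for the distribution (Kanade and Mossel, 2015) or a shallow decision tree for it (Blanc et al., 2023). Our input distribution is unknown and can be strongly correlated, and there are no labels. A small cover suffices for learning under one distribution (Benedek and Itai, 1991), but a separate small cover for each candidate distribution does not (Dudley et al., 1994). Theorem 5 supplies a common cover, and so also extends the Bshouty–Tamon sample bound to all chain reactions with independent failures. Our lower bounds combine the random formulas of Talagrand (1996), as tuned by Black (2024), with hidden stratum labels in the style of Robins and Ritov (1997).

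## 3 Problem Setup

### 3.1 Preliminaries

Let $V=\{1,\dots,N\}$ with $N\ge2$. We identify binary vectors with subsets of $V$. A family $U$ of subsets is an *up-set* if it is closed under taking supersets. We write $\triangle$ for symmetric difference and $\mathrm{TV}$ for total variation distance. Logarithms are natural, $c$ and $C$ are positive absolute constants, and tildes hide powers of $\log N$.

### 3.2 Monotone Chain-Reaction Model

Each object $j$ has a *gate* $f_j$, a monotone Boolean function of the other objects. An object with $f_j\equiv1$ is a *source*. In each episode, a random set $Z\subseteq V$ of objects is in working order. The activation vector $X$ is the least solution of
$$X_j=Z_j\,f_j(X),\qquad j\in V.$$
The tree model is the case where the root is a source and every other gate copies one parent.

Explicitly, for $z\subseteq V$, put $A_0=\varnothing$ and $A_{t+1}=\{j\in z:f_j(A_t)=1\}$. These sets increase to a limit $R(z)$, and $X=R(Z)$. We call $R$ the *mechanism*. Induction on $t$ gives
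$$R(z)\subseteq z,\qquad z\subseteq z'\Rightarrow R(z)\subseteq R(z'),\qquad R(R(z))=R(z).\tag{1}$$

We assume a *failure floor* $\eta\in(0,1/2]$:
$$\Pr\bigl(Z_i=0\mid (Z_v)_{v\ne i}\bigr)\ge\eta\quad\text{almost surely, for every } i.\tag{2}$$
For independent failures, this says that each object fails with probability at least $\eta$. We do not assume independence unless stated, since one misplaced object can affect several neighbours.

### 3.3 Interventions and Data Collection

Blocking a set $S$ produces the outcome $X^S=R(Z\setminus S)$. For $j\notin S$, define
$$p_{Sj}=\Pr(j\in X^S),\qquad \kappa=\eta^{|S|}.$$
We write $p_{ij}$ when $S=\{i\}$. The learner never intervenes. It knows $\eta$ and receives $M$ independent episodes $X^{(1)},\dots,X^{(M)}$ from the law $\mu$ of $X$. It sees neither $Z$ nor the order of activation.

### 3.4 Learning Objective

Given $S$, $j$ and $\varepsilon\in(0,1)$, we seek a number $\hat p$ and a family $\hat U$ such that, for a fresh episode $X$,
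$$|\hat p-p_{Sj}|\le\varepsilon,\qquad \Pr\bigl(\mathbf 1\{X\in\hat U\}\ne X^S_j\bigr)\le\varepsilon.\tag{3}$$
The second requirement is counterfactual: having seen a run, we must say whether $j$ would have activated in that run had $S$ been blocked. Our lower bounds apply to the first requirement alone.

## 4 Method

We first express $p_{Sj}$ as the minimum of an observable loss. We then minimize the empirical loss over a suitable finite family and bound the number of episodes needed.

### 4.1 Identifiability from Observation

**Lemma 1 (Replaying an episode).** *We have $X^S=R(X\setminus S)\subseteq X$. Moreover, $\Pr(Z\setminus S=z)\le\Pr(Z=z)/\kappa$ for every $z$, and hence $\Pr(X^S\in E)\le\mu(E)/\kappa$ for every event $E$.*

*Proof.* By (1), $X^S\subseteq X\setminus S\subseteq Z\setminus S$. Applying $R$ sends both outer sets to $X^S$, which proves the first claim. For $i\notin z$, condition (2) gives
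$$\Pr(Z\setminus\{i\}=z)=\Pr(Z=z)+\Pr(Z=z\cup\{i\})\le\Pr(Z=z)/\eta,$$
and for $i\in z$ the left side is zero. An inequality between measures is preserved when both are pushed forward by the same map. We may therefore delete the elements of $S$ one at a time. ∎

Define
$$U^\star=\{x:j\in R(x\setminus S)\},\qquad W=\{x:j\in x,\ x\cap S=\varnothing\}.$$
The up-set $U^\star$ is unknown. By Lemma 1 it predicts the counterfactual exactly, and $p_{Sj}=\mu(U^\star)$. The family $W$ is known, and we call its members *witnesses*: they are outcomes in which $j$ activated without $S$. For an up-set $U$, let
$$\ell_U(x)=\mathbf 1\{x\in U\}+\frac2\kappa\,\mathbf 1\{x\in W\setminus U\},\qquad L(U)=\mathbb E\,\ell_U(X).$$
This loss favours small up-sets that miss few witnesses.

**Lemma 2 (Witness inequality).** *Every up-set $U$ satisfies*
$$\kappa\,\mu(U^\star\setminus U)\le\mu(W\setminus U)\le\mu(U^\star\setminus U),\tag{4}$$
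$$\mu(U\triangle U^\star)\le L(U)-p_{Sj}\le\frac2\kappa\,\mu(U\triangle U^\star).\tag{5}$$

*Proof.* Suppose $X\in U^\star\setminus U$. Then $X^S$ is a witness. It lies outside $U$, because $X^S\subseteq X$ and $U$ is an up-set. Lemma 1 now gives
$$\mu(U^\star\setminus U)\le\Pr(X^S\in W\setminus U)\le\mu(W\setminus U)/\kappa.$$
Conversely, if $X\in W$, then $R(X\setminus S)=R(X)=X$ contains $j$, so $X\in U^\star$. This proves (4).

Put $a=\mu(U\setminus U^\star)$, $b=\mu(U^\star\setminus U)$ and $\omega=\mu(W\setminus U)/\kappa$. Then $L(U)-p_{Sj}=a-b+2\omega$, and (4) reads $b\le\omega\le b/\kappa$. This gives (5). ∎

**Theorem 3 (Identifiability).** *Almost surely, $X_j^S=1$ if and only if $X$ contains a witness of positive $\mu$-probability. Also,*
$$p_{Sj}=\min_{U\text{ an up-set}}L(U).$$
*Any two systems satisfying (2), with observational laws $\mu$ and $\mu'$, have $|p_{Sj}-p'_{Sj}|\le(2/\kappa)\,\mathrm{TV}(\mu,\mu')$.*

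*Proof.* Let $U_0$ consist of all supersets of witnesses of positive probability. These witnesses lie in $U^\star$, so $U_0\subseteq U^\star$. Since $\mu(W\setminus U_0)=0$, (4) gives $\mu(U^\star\setminus U_0)=0$. The formula for $p_{Sj}$ follows from (5). The last claim holds because each $\ell_U$ takes values in $[0,2/\kappa]$ and is the same function for both systems. ∎

In the example of Section 1, the only possible witness is $\{1,3,4\}$. An episode contains it with probability $1/8$, as required.

### 4.2 Estimation from a Finite Observational Dataset

Theorem 3 does not directly give a good estimator, because the few witnesses in a sample may have very few supersets. We instead minimize
$$\hat L(U)=\frac1M\sum_{e=1}^M\ell_U(X^{(e)})$$
over a family $\mathcal U$ of up-sets fixed in advance. Let $\hat U$ be a minimizer and put $\hat p=\hat L(\hat U)$.

**Lemma 4 (Finite families).** *Let $\delta\in(0,1)$, and suppose that some $U_0\in\mathcal U$ has $\mu(U_0\triangle U^\star)\le\kappa\varepsilon/12$. Then (3) holds with probability at least $1-\delta$ whenever*
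$$M\ge\frac{64\log(4|\mathcal U|/\delta)}{\kappa\varepsilon}+\frac{2\log(4/\delta)}{\varepsilon^2}.$$

The proof is in Appendix A. We must now choose $\mathcal U$ without knowing $\mu$.

**Theorem 5 (Universal Cover).** *For every $\alpha\in(0,1)$ there is a family $\mathcal U_\alpha$ of up-sets, depending only on $N$ and $\alpha$, with*
$$\log|\mathcal U_\alpha|\le\exp\bigl(C\sqrt N\log^2N/\alpha\bigr)$$
*and the following property. For the law $\mu$ of any chain reaction with independent failures, and any up-set $U$, some $U'\in\mathcal U_\alpha$ satisfies $\mu(U\triangle U')\le\alpha$.*

The proof is in Appendix B. The event $X\in U$ is monotone in the hidden vector $Z$, so it is close to a low-degree polynomial in $Z$. But we cannot evaluate that polynomial, because $X$ conceals whether an untriggered object would have worked.

We therefore use low-degree coefficients only to sort mechanisms into classes, and keep one actual mechanism $\tilde R$ from each class. If $Z'$ is a slightly thinned copy of $Z$, then with high probability
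$$\tilde R(Z')\subseteq X\subseteq Z.$$
Running $\tilde R$ on the observed set $X$ thus gives an outcome between $\tilde R(Z')$ and $\tilde R(Z)$. A monotone event rarely distinguishes these two.

### 4.3 Prediction Algorithm

> **Algorithm 1: Blocking Prediction from Observation**
>
> **Input:** episodes $X^{(1)},\dots,X^{(M)}$, query $(S,j)$, floor $\eta$, accuracy $\varepsilon$.
> 1. Choose $\mathcal U$ according to the available assumptions:
>    - (a) for independent failures, take $\mathcal U_{\kappa\varepsilon/12}$;
>    - (b) given a list of candidate mechanisms, take their sets $U^\star$;
>    - (c) otherwise, take all up-sets.
> 2. Find $\hat U\in\mathcal U$ minimizing $\hat L$.
> 3. **Return** $\hat U$ and $\hat p=\hat L(\hat U)$.

### 4.4 Theoretical Guarantees

**Theorem 6 (Sample Complexity).** *Under (2), Algorithm 1 achieves (3) with probability at least $1-\delta$ in each of the following cases.*

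*(a) Failures are independent and*
$$M\ge\exp\Bigl(\frac{C\sqrt N\log^2N}{\kappa\varepsilon}\Bigr)\log\frac2\delta.$$

*(b) The mechanism belongs to a known list of at most $2^s$ mechanisms and*
$$M\ge C\Bigl(\frac{s+\log(2/\delta)}{\kappa\varepsilon}+\frac{\log(2/\delta)}{\varepsilon^2}\Bigr).$$

*(c) No further assumption is made, and $M$ satisfies the bound in (b) with $s=2^N$.*

*Proof.* Apply Lemma 4. In (a), Theorem 5 supplies $U_0$. In (b) and (c), take $U_0=U^\star$. ∎

Case (b) covers networks of AND and OR gates of any fan-in with $s=O(N^2)$, and monotone threshold gates with $s=O(N^3)$. None of the bounds involves a minimum activation probability. As $\varepsilon\to0$, the leading term in (b) is $\log(2/\delta)/\varepsilon^2$, the same order as averaging the outcomes of real blocking experiments.

**Theorem 7 (Lower Bounds).** *There is $\varepsilon_0>0$ such that the following hold for all sufficiently large $N$ and all $\varepsilon\le\varepsilon_0$, even with failure floor $1/2$.*

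*(a) Estimating one given $p_{ij}$ within $\varepsilon$ with probability $2/3$, in every system with independent failures, requires $M\ge\exp(c\min\{N,\sqrt N/\varepsilon\})$.*

*(b) If failures may be dependent, the same task requires $M\ge\exp(cN)$.*

*(c) Estimating $\mu$ with expected total variation error below $1/8$, in every system with independent failures, requires $M\ge\exp(cN)$.*

The proof is in Appendix C. It uses acyclic systems, and the learner may be told the causal order and the law of $Z$. Taking $\delta=1/(3N^2)$ in Theorem 6 and a union bound over pairs answers our question.

**Corollary 8 (Cost of Replacing Interventions).** *Let $M^\star$ be the least number of observational episodes that suffices to estimate all $p_{ij}$ within $\varepsilon$ with probability $2/3$. For independent failures, large $N$ and $N^{-1/2}\le\varepsilon\le\varepsilon_0$,*
$$\frac{c\sqrt N}{\varepsilon}\le\log M^\star\le\frac{C\sqrt N\log^2N}{\eta\,\varepsilon}.$$
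*If failures may be dependent, then $\log M^\star=\Theta(N)$ for fixed $\eta$ and fixed $\varepsilon\le\varepsilon_0$.*

For simple gates there is also an efficient method. Suppose that each gate is an AND of ORs, each OR involving at most $k$ objects. This includes trees, all AND gates, and all monotone gates with at most $k$ inputs. For $Q\subseteq V\setminus\{v\}$ with $|Q|\le k$, call $(v,Q)$ *unrefuted* if no observed episode contains $v$ and avoids $Q$. Let $\hat f_v$ require an active object in $Q$ for every unrefuted $(v,Q)$. The resulting mechanism $\hat R$ is computable in polynomial time for fixed $k$.

**Proposition 9 (Efficient Prediction).** *For such gates, put $K=N^{k+1}$. With probability at least $1-\delta$ over the data, simultaneously for all $S$,*
$$\Pr\bigl(\hat R(X\setminus S)\ne X^S\bigr)\le\frac{K\log(K/\delta)}{\eta^{k+|S|}M}.$$

The proof is in Appendix D.

## 5 Discussion and Limitations

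**Reliable objects.** Some dependence on $\kappa$ is necessary. Let all objects fail independently with probability $\eta$, and let $S$ consist of sources. If $f_j$ is the OR of $S$, then $p_{Sj}=0$, whereas if $j$ is a source, then $p_{Sj}\ge1/2$. The two systems behave differently only when all of $S$ fails, so $\Omega(1/\kappa)$ episodes are needed. We do not know whether the exponent in Theorem 6(a) must grow like $1/\kappa$, or whether its factor $\log^2N$ can be removed.

**Blocking versus forcing.** If object 1 is the only trigger of object 2, the gates $f_3=X_2$ and $f_3=X_1\wedge X_2$ give the same mechanism. They respond differently when object 2 is forced to activate. Neither the graph nor the effects of forcing are therefore identifiable in general, even with blocking experiments.

**Inhibition.** Monotonicity cannot be dropped. Let $X_1=Z_1$ and $X_2=Z_2(1-X_1)$, with independent success probabilities $1/3$ and $1/2$. The outcome is uniform on $\varnothing$, $\{1\}$ and $\{2\}$. Exchanging the two objects preserves this law but changes $p_{12}$ from $1/2$ to $1/3$.

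**Computation and measurement.** Theorem 6 bounds episodes, not running time, and its search over $\mathcal U$ is generally infeasible. Whether case (a) can be achieved in time $\exp(\tilde O(\sqrt N))$ remains open. We also assume that every object is observed without error.

## Appendix A. Proof of Lemma 4 (Finite families)

Let $\xi_U=\ell_U(X)-\mathbf 1\{X\in U^\star\}$, which lies in $[-1,2/\kappa]$. Its mean is $\Delta(U)=L(U)-p_{Sj}$, and we write $\hat\Delta(U)$ for its sample mean. In the notation of Lemma 2, $\Delta(U)=a-b+2\omega\ge a+\omega$. Hence
$$\mathbb E|\xi_U|\le a+b+2\omega\le3\Delta(U),\qquad \mathbb E\,\xi_U^2\le6\Delta(U)/\kappa,\qquad|\xi_U-\Delta(U)|\le3/\kappa.$$

Put $t=\log(4|\mathcal U|/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every $U\in\mathcal U$ satisfies
$$|\hat\Delta(U)-\Delta(U)|\le\sqrt{\frac{12\Delta(U)t}{\kappa M}}+\frac{2t}{\kappa M}\le\frac{\Delta(U)}2+\frac{8t}{\kappa M}\le\frac{\Delta(U)}2+\frac\varepsilon8.$$

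The set $\hat U$ minimizes $\hat\Delta$, and $\Delta(U_0)\le\varepsilon/6$ by (5). On this event,
$$\frac{\Delta(\hat U)}2-\frac\varepsilon8\le\hat\Delta(\hat U)\le\hat\Delta(U_0)\le\frac{3\varepsilon}8.$$
Thus $\mu(\hat U\triangle U^\star)\le\Delta(\hat U)\le\varepsilon$, which is the second part of (3). Also $|\hat\Delta(\hat U)|\le3\varepsilon/8$.

Finally, $\hat p$ equals $\hat\Delta(\hat U)$ plus the empirical frequency of $U^\star$. By Hoeffding's inequality, this frequency is within $\varepsilon/2$ of $p_{Sj}$ with probability at least $1-\delta/2$. ∎

## Appendix B. Proof of Theorem 5 (Universal cover)

If $\alpha\le N^{-1/2}$, take all up-sets, for which $\log|\mathcal U_\alpha|\le2^N$. Assume from now on that $\alpha>N^{-1/2}$.

**Rounding.** Let $\theta_v=\Pr(Z_v=1)$ and $q=\lceil8N/\alpha\rceil$. Moving each $\theta_v$ to a nearest point of $\{1/q,\dots,(q-1)/q\}$ changes the laws of $Z$ and $X$ by at most $N/q\le\alpha/8$ in total variation. It therefore suffices to build a family with error $\alpha/2$ for each of the at most $q^N$ grid vectors, and take the union. Fix one such vector $\theta$.

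**Thinning.** Set
$$\rho=\frac{\alpha}{2\sqrt N},\qquad\beta=\frac{\alpha}{8(N+2)},\qquad d=\Bigl\lceil\frac2\rho\log\frac1\beta\Bigr\rceil,$$
and define $\theta'_v<\theta_v$ by
$$\frac{\theta'_v}{1-\theta'_v}=e^{-\rho}\frac{\theta_v}{1-\theta_v}.$$
Obtain $Z'\subseteq Z$ by keeping each $v\in Z$ independently with probability $\theta'_v/\theta_v$. Then $Z'$ has independent coordinates with means $\theta'_v$.

The function $u\mapsto\log(1+e^u)$ has second derivative at most $1/4$. Two Bernoulli laws whose log-odds differ by $\rho$ therefore have Kullback–Leibler divergence at most $\rho^2/8$. By Pinsker's inequality, the laws of $Z$ and $Z'$ are within $\rho\sqrt N/4=\alpha/8$ in total variation. For every monotone Boolean function $g$, it follows that
$$\Pr\bigl(g(Z)\ne g(Z')\bigr)=\mathbb E\,g(Z)-\mathbb E\,g(Z')\le\alpha/8.\tag{6}$$

**Signatures.** For $I\subseteq V$, let
$$\chi_I(z)=\prod_{v\in I}\frac{z_v-\theta_v}{\sqrt{\theta_v(1-\theta_v)}},$$
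and define $\chi'_I$ in the same way from $\theta'$. These are orthonormal bases under the laws of $Z$ and $Z'$, respectively. Define $Tg(z)=\mathbb E[g(Z')\mid Z=z]$. Since $\mathbb E[Z'_v-\theta'_v\mid Z]=(\theta'_v/\theta_v)(Z_v-\theta_v)$, conditional independence gives
$$T\chi'_I=\prod_{v\in I}\sqrt{\frac{\theta'_v(1-\theta_v)}{\theta_v(1-\theta'_v)}}\;\chi_I=e^{-\rho|I|/2}\chi_I.$$

Let $D\le(N+1)^d$ be the number of sets $I$ with $|I|\le d$. The *signature* of a Boolean function $g$ is the list of coefficients $\mathbb E[g(Z')\chi'_I(Z')]$ for these sets, each rounded down to a multiple of $\beta/\sqrt D$. The coefficients lie in $[-1,1]$, so there are at most $(2\sqrt D/\beta+2)^D$ signatures.

Suppose that monotone Boolean functions $g$ and $h$ have the same signature. Splitting the expansion of $g-h$ at degree $d$ and using Parseval's identity,
$$\mathbb E\bigl(Tg(Z)-Th(Z)\bigr)^2\le D\cdot\frac{\beta^2}{D}+e^{-\rho d}\le2\beta^2.$$
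Since $Z'\subseteq Z$, we have $Th(z)=0$ whenever $h(z)=0$. Therefore
$$\Pr\bigl(g(Z')=1,\ h(Z)=0\bigr)=\mathbb E\bigl[(1-h(Z))\,(Tg(Z)-Th(Z))\bigr]\le2\beta.\tag{7}$$

**The family.** To a pair $(R,U)$ of a mechanism and an up-set, associate the $N+1$ monotone functions
$$r_v(z)=\mathbf 1\{v\in R(z)\}\quad(v\in V),\qquad g(z)=\mathbf 1\{R(z)\in U\}.$$
Call two pairs equivalent if all their corresponding functions have the same signatures. Choose one representative $(\tilde R,\tilde U)$ from each class, with functions $\tilde r_v$ and $\tilde g$. Put the up-set $U'=\{z:\tilde g(z)=1\}$ into the family.

**Accuracy.** Take any pair $(R,U)$ and its representative, and let $X=R(Z)$. Apply (7) to each $(\tilde r_v,r_v)$, to $(\tilde g,g)$ and to $(g,\tilde g)$. Apply (6) to $g$ and $\tilde g$. Outside an event of probability at most $2(N+2)\beta+\alpha/4=\alpha/2$, we obtain
$$\tilde R(Z')\subseteq R(Z)=X\subseteq Z,\tag{8}$$
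$$\tilde g(Z)=\tilde g(Z')\le g(Z)=g(Z')\le\tilde g(Z).\tag{9}$$
By (1), $\tilde g(\tilde R(Z'))=\tilde g(Z')$. Applying the monotone function $\tilde g$ to (8) thus gives
$$\tilde g(Z')\le\tilde g(X)\le\tilde g(Z).$$
By (9), both ends equal $g(Z)=\mathbf 1\{X\in U\}$. Hence $\mu(U\triangle U')\le\alpha/2$.

**Size.** Taking the union over grid vectors gives
$$\log|\mathcal U_\alpha|\le N\log q+(N+1)D\log(2\sqrt D/\beta+2).$$
Since $\alpha>N^{-1/2}$, both $\log q$ and $\log(1/\beta)$ are $O(\log N)$. Thus $\log D\le d\log(N+1)=O(\sqrt N\log^2N/\alpha)$, which proves the bound. ∎

## Appendix C. Proof of Theorem 7 (Lower bounds)

Parts (a) and (b) share a construction. Let $n=N-2$, and let $Y$ be a random subset of $[n]$ satisfying (2) with floor $1/2$. Given sets $B_1,\dots,B_m\subseteq[n]$, let the *cell* $E_l$ consist of the sets contained in $B_l$ and in no $B_{l'}$ with $l'\ne l$. Write $\pi_l=\Pr(Y\in E_l)$ and $\gamma=\sum_l\pi_l$.

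**Lemma 10 (Hidden labels).** *Suppose that $\gamma\ge24\varepsilon$ and $\max_l\pi_l\le\lambda\le\gamma/384$. Let $Z$ consist of $Y$ and two independent fair bits $Z_i,Z_j$. Estimating $p_{ij}$ within $\varepsilon$ with probability $2/3$ for every mechanism requires $M\ge(3\lambda)^{-1/2}$.*

*Proof.* For $a\in\{0,1\}^m$, define
$$\phi_a(y)=\begin{cases}1&\text{if $y$ is contained in no }B_l,\\ a_l&\text{if }y\in E_l,\\ 0&\text{if $y$ is contained in at least two of the }B_l.\end{cases}$$
This function is monotone, because $\{l:y\subseteq B_l\}$ shrinks as $y$ grows. Make the objects in $[n]$ sources, so that $X\cap[n]=Y$, and set
$$f_i=\phi_a(X\cap[n]),\qquad f_j=X_i\vee\phi_b(X\cap[n]).$$
Draw the $a_l$ independently with $\Pr(a_l=1)=2/3$. We compare two priors: $b_l=a_l$ for all $l$, and $b_l=1-a_l$ for all $l$.

Given $Y\in E_l$, the law of $(X_i,X_j)$ is as follows.

| $(a_l,b_l)$ | $00$ | $10$ | $01$ | $11$ |
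|---|---|---|---|---|
| $(1,1)$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| $(0,0)$ | $1$ | $0$ | $0$ | $0$ |
| $(1,0)$ | $1/2$ | $1/4$ | $0$ | $1/4$ |
| $(0,1)$ | $1/2$ | $0$ | $1/2$ | $0$ |

Both priors average to $(1/2,1/6,1/6,1/6)$. Outside the cells, the labels play no role. Conditional on the observed values of $Y$, the data therefore have the same law under both priors unless some cell is visited twice. The two laws of the data are thus within $\binom M2\sum_l\pi_l^2\le M^2\lambda/2$ in total variation.

On the other hand, $p_{ij}=\frac12\Pr(\phi_b(Y)=1)$ equals a constant plus $\frac12\sum_l\pi_lb_l$. Its two prior means differ by $\gamma/6$, and its variance under either prior is at most $\lambda\gamma/18$. By Chebyshev's inequality, it deviates from its mean by $\gamma/24$ or more with probability at most $32\lambda/\gamma\le1/12$.

Since $\varepsilon\le\gamma/24$, comparing the estimate with the midpoint of the two means gives a test with error at most $1/3+1/12$ under each prior. The two errors sum to at least $1-M^2\lambda/2$. Hence $M^2\lambda\ge1/3$. ∎

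**Part (a).** Let $Y$ be uniform, and let $w$ be an integer with $\sqrt n\le w\le n/8$. Choose the $B_l$ independently as complements of uniformly random $w$-element sets. Every cell has probability at most $\lambda=2^{-w}$.

A set $y$ with $n-|y|=t$ is contained in $B_l$ with probability $u_t=\binom tw/\binom nw$. Put $h=\lfloor n/2\rfloor$ and $r=\lfloor n/(8w)\rfloor$. Since $u_{t-1}/u_t=1-w/t$,
$$u_h/u_{h+r}\ge(1-2w/n)^r\ge3/4.$$
Also $u_{h+r}\le(5/8)^w\le1/4$. Taking $m=\lfloor1/(2u_{h+r})\rfloor$ gives $mu_t\in[3/16,1/2]$ for $h\le t\le h+r$. Each set $y$ in these layers then lies in a cell with probability
$$mu_t(1-u_t)^{m-1}\ge3/32.$$

There are $r+1\ge n/(8w)$ such layers. All lie within $\sqrt n$ of the middle, so each has probability $\Omega(1/\sqrt n)$. Some choice of the $B_l$ therefore has $\gamma\ge c_1\sqrt n/w$, for an absolute constant $c_1>0$.

Now set $\varepsilon_0=\min\{c_1,1\}/48$ and
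$$w=\Bigl\lfloor\min\Bigl\{\frac n8,\ \frac{c_1\sqrt n}{24\varepsilon}\Bigr\}\Bigr\rfloor.$$
For large $n$ we have $w\ge\sqrt n$ and $\gamma\ge24\varepsilon$. Moreover $\gamma\ge8c_1/\sqrt n$, so $\lambda\le2^{-\sqrt n}\le\gamma/384$. Lemma 10 gives $M\ge2^{w/2}/\sqrt3$.

**Part (b).** Let $m=\lfloor e^{n/100}\rfloor$. For independent uniform sets $B_l$, Hoeffding's inequality gives $\Pr(|B_l\setminus B_{l'}|<n/8)\le e^{-n/32}$ when $l\ne l'$. By a union bound, we can fix sets with $|B_l\setminus B_{l'}|\ge n/8$ for all $l\ne l'$.

Choose $J$ uniformly from $[m]$, and let $Y$ be a uniform subset of $B_J$. For $v\notin y$, we have $\Pr(Y=y\cup\{v\})\le\Pr(Y=y)$, because this holds for each value of $J$. So $Y$ has floor $1/2$.

The event $Y\in E_l$ forces $J=l$, so $\pi_l\le1/m$. For large $n$, we also have $\gamma\ge1-m2^{-n/8}\ge1/2$. Lemma 10 with $\lambda=1/m$ gives $M\ge\sqrt{m/3}$.

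**Part (c).** Now let $n=\lfloor(N-1)/2\rfloor$, and let all $Z_v$ be independent fair bits. Take $n$ sources and further objects $v_0,\dots,v_n$. Any remaining object is an unrelated source. Draw a uniformly random function $\sigma:2^{[n]}\to\{0,1\}$. When $X\cap[n]=y$, let the gate of $v_t$ equal $1$ if $|y|>t$, equal $\sigma(y)$ if $|y|=t$, and equal $0$ otherwise. These gates are monotone.

The restriction of $\mu$ to $\{x:x\cap[n]=y\}$ depends only on $\sigma(y)$, and its two possible values are at $\ell_1$ distance $2^{-n}$. If $y$ has not been observed, $\sigma(y)$ is still a fair bit given the data. Any estimator then has expected $\ell_1$ error at least $2^{-n-1}$ on that restriction. When $M\le2^{n-1}$, at least $2^{n-1}$ sets $y$ are unobserved. The expected $\ell_1$ error is then at least $1/4$, so the expected total variation error is at least $1/8$. ∎

## Appendix D. Proof of Proposition 9 (Efficient prediction)

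The clauses of the true gates are never refuted. Hence $\hat f_v\le f_v$ for all $v$, and $\hat R(z)\subseteq R(z)$ for all $z$.

There are at most $K$ pairs $(v,Q)$. By a union bound, with probability at least $1-\delta$, every unrefuted pair satisfies
$$\Pr(v\in X,\ X\cap Q=\varnothing)\le\log(K/\delta)/M.$$
Applying (4) with $U=\varnothing$ then gives $p_{Qv}\le\eta^{-k}\log(K/\delta)/M$ for these pairs.

Suppose $\hat R(z)\ne R(z)$. In the iteration defining $R(z)$, take the first $t$ with $A_{t+1}\not\subseteq\hat R(z)$, and pick $v\in A_{t+1}\setminus\hat R(z)$. Since $v\in z$, we have $\hat f_v(\hat R(z))=0$. Some unrefuted pair $(v,Q)$ therefore has $Q$ disjoint from $\hat R(z)$, which contains $A_t$. Blocking $Q$ leaves $A_0,\dots,A_t$ unchanged, so $v\in R(z\setminus Q)$. Consequently,
$$\Pr\bigl(\hat R(Z)\ne R(Z)\bigr)\le\sum_{(v,Q)\text{ unrefuted}}p_{Qv}\le\frac{K\log(K/\delta)}{\eta^kM}.$$

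By Lemma 1, replacing $Z$ by $Z\setminus S$ multiplies this bound by at most $\eta^{-|S|}$. Whenever $\hat R(Z\setminus S)=X^S$, applying $\hat R$ to $X^S\subseteq X\setminus S\subseteq Z\setminus S$ and using (1) gives $\hat R(X\setminus S)=X^S$. ∎
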